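\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\corn}{cor}
\DeclareMathOperator{\col}{col}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bk}{\boldsymbol{k}}

\begin{document}

\title{A Single Index Coding Instance with Arbitrary\\ Dependence on the Field Characteristic}
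\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear codes are optimal for the $p$-Fano index coding instance only in characteristic $p$, and for the $p$-non-Fano instance only in the other characteristics. Each prime has its own pair of instances. We ask how the linear capacity of one fixed instance can vary as the characteristic runs through all primes. For every $d$, we construct a unicast instance with $d$ distinguished users and the following property. Let $K$ and $K_2,K_3,K_5,\ldots\subseteq K$ be any compact, convex, downward closed subsets of $[0,1]^d$. Then the other users can be given fixed real rates so that the rate region left to the distinguished users is exactly $K_p$ for vector linear codes in characteristic $p$, and exactly $K$ for unrestricted codes, up to a scale factor depending only on $d$. Apart from scale, these hypotheses are necessary. No computability is assumed. In particular, in one instance, every set of primes is the set of characteristics in which some boundary rate vector is linearly achievable. We also obtain, for each $p$, a linear rank inequality that holds over a finite field exactly when its characteristic is $p$, in a number of variables independent of $p$. For equal message rates, every set of primes with computably enumerable complement is the set of characteristics in which linear coding is optimal for some instance, and some instance has no best field. All rates are asymptotic in the block length, and the instances are very large.
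\end{abstract}

\section{Introduction}

Index coding \cite{BK,BBJK} asks how short a broadcast can be when each user wants one message and already holds some of the others. Linear codes are the main constructive tool, and what they achieve depends on the characteristic of the field. Dougherty, Freiling and Zeger \cite{DFZ05} used this dependence, in the form of the Fano and non-Fano matroids, to show that linear network codes can fall short of capacity. The argument was carried to index coding in \cite{ESG,BKL}.

Both matroids have analogues for every prime $p$ (see \cite{Lin}). From these, Sharififar, Sadeghi and Aboutorab \cite{SSA} built two unicast instances with $2p^2+4p+3$ users. Linear coding is optimal for the first exactly in characteristic $p$, and for the second exactly in the other characteristics. In network coding, any finite or cofinite set of primes can be singled out \cite{RD,DR}. The associated linear rank inequalities \cite{DFZ15,DR,PS} use more variables as the primes grow. Connelly and Zeger \cite{CZ} showed that, for any two characteristics, some network has incomparable linear rate regions over them. In all these works the primes are chosen first, and the instance is built for them. This leaves open what a single instance can do across all characteristics, and how its linear regions can sit inside its capacity region.

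Two recent lines of work come closest to this question. The first concerns exact matroid representations. K\"uhne, Pendavingh and Yashfe \cite{KPY} found a matroid that is multilinear in every prime characteristic but not in characteristic zero. Chen, Li and Wang \cite{CLW} classified characteristic sets over division rings, where any computably enumerable set of primes can be excluded. These results are not about asymptotic rates or nonlinear codes. The second line is universality. In \cite{Univ}, every nonempty effectively closed convex subset of a cube is obtained by imposing dependence and independence constraints on the entropy cone, or on the rank cone of any field. The target set there does not vary with the field.

In this paper we prescribe a different set for each characteristic, and one more for unrestricted codes, all at once. Fix the rates of all but $d$ users of an instance. The remaining users have a rate region $K$, and a linear rate region $K_p\subseteq K$ for each prime $p$. These sets are compact, convex and downward closed. Our main result, Theorem~\ref{thm:main}, shows that up to scale there is no further restriction. Moreover, one instance, depending only on $d$, realizes every such family as the fixed rates range over the reals.

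The proof has two parts. First we construct a finitely presented ring whose rank functions give probability measures on tilings of the plane, and in which two counters force a tiling to display the characteristic. This uses the simulation theorem for subshifts \cite{DRS,AS} and Kari's encoding of real numbers by balanced sequences \cite{Kari}. Auxiliary generators enforce infinitely many commutation relations, in the spirit of Baumslag \cite{Bau}; a related device appears in \cite{CLW}. Then we turn any finitely presented ring into an instance, and recover a rank function on the ring from arbitrary nonlinear codes. This step extends Yashfe's recovery of a group from an almost entropic polymatroid \cite{Yas} to a coordinatization in the style of von Neumann \cite{vN}.

The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:back} fixes the model and states the results that we quote.
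\item Section~\ref{sec:ring} constructs rings whose rank functions depend on the characteristic in a prescribed effective way.
\item Section~\ref{sec:inst} attaches a unicast instance to every finitely presented ring. It proves a converse for all codes and gives linear encoding matrices.
\item Section~\ref{sec:main} removes the effectivity assumption and proves the main theorem. It then draws the consequences for sets of primes, rank inequalities and broadcast rates.
\end{itemize}

\section{System Model and Background}\label{sec:back}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The letters $p$ and $\ell$ denote primes, and $\F_q$ is the field with $q$ elements. Vectors are compared coordinatewise. For $A\subseteq\mathbb{R}_{\ge0}^d$, let
\[
\corn(A)=\{\alpha\ge0:\ \alpha\le\alpha'\text{ for some }\alpha'\in\conv A\}.
\]
A \emph{corner} is a compact set $K$ with $\corn(K)=K$. It may be empty. A subset of $\mathbb{R}^n$ is \emph{effectively closed} if its complement is the union of a computably enumerable list of open rational boxes.

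\subsection{System Model}
A unicast instance $\I=\{B_i,\ i\in[m]\}$ has $m$ users and $m$ messages. User $i$ wants message $i$ and knows every message outside $B_i\cup\{i\}$. We call $B_i\subseteq[m]\setminus\{i\}$ its interfering set.

\begin{defn}[$\R(\I)$: Capacity Region]
An index code consists of finite nonempty message sets $\mathcal{X}_i$ and an encoder $\prod_i\mathcal{X}_i\to\mathcal{Y}$, with $2\le|\mathcal{Y}|<\infty$, such that each user's message is a function of the broadcast and that user's side information. Its rate vector is $(\log|\mathcal{X}_i|/\log|\mathcal{Y}|)_{i\in[m]}$. The region $\R(\I)$ is the closure of the set of these vectors.
\end{defn}

\subsection{Linear Index Code}
\begin{defn}[$\R_q(\I)$: Linear Capacity Region]
A linear index code over $\F_q$ is a matrix $\bH=[\bH^{\{1\}}|\cdots|\bH^{\{m\}}]$, with $\bH^{\{i\}}\in\F_q^{n\times t_i}$, such that
\begin{equation}\label{eq:dec}
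\rank\bH^{B_i\cup\{i\}}=\rank\bH^{B_i}+t_i,\qquad i\in[m].
\end{equation}
Here $\bH^S$ consists of the blocks indexed by $S$. The rate vector is $(t_i/n)_{i\in[m]}$, and $\R_q(\I)$ is the closure of the set of these vectors.
\end{defn}

The broadcast rate $\beta(\I)$ is the infimum of $\log|\mathcal{Y}|/\log|\mathcal{X}_1|$ over codes whose messages have equal size. The linear broadcast rate $\lambda_q(\I)$ is the same infimum over linear codes over $\F_q$.

\begin{rem}\label{rem:nec}
Time sharing and shortening of messages show that $\R(\I)$ and $\R_q(\I)\subseteq\R(\I)$ are corners. Extension and restriction of scalars show that $\R_q(\I)=\R_p(\I)$ when $q$ is a power of $p$. The same properties hold for the sections obtained by fixing the rates of some users.
\end{rem}

\subsection{Overview of Polymatroids}
A polymatroid is a monotone submodular set function $h$ with $h(\emptyset)=0$. We use $h(A|B)$ and $I(A;B|C)$ as for entropy, and write unions by juxtaposition. Sets $A,B$ are independent if $I(A;B)=0$. We write $A\preceq B$, and say that $A$ is \emph{below} $B$, if $h(A|B)=0$. We write $A\equiv B$ if each is below the other.

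A polymatroid on a finite set is \emph{almost entropic} if it is a limit of joint entropy functions. These polymatroids form a closed convex cone \cite{ZY}. The cone therefore contains every conditional entropy function $S\mapsto H(X_S|Y)$. We write $\Gamma_p$ for the closure of the set of nonnegative multiples of the functions $S\mapsto\dim\sum_{u\in S}U_u$, where the $U_u$ are subspaces of a finite vector space over $\F_p$. Direct sums show that $\Gamma_p$ is also a convex cone.

\begin{lem}[\cite{MMRV}]\label{lem:ci}
Let $h$ be almost entropic, and suppose $I(A;B|C)=I(A;C|B)=I(B;C|A)=0$. Then $h$ has an almost entropic extension by an element $z$ that is below each of $A,B,C$ and has $h(z)=I(B;C)$.
\end{lem}
\begin{proof}
The Ahlswede--K\"orner lemma (\cite[Lemma 5]{MMRV}; see \cite{BBFP} for this form) gives an almost entropic extension with $z\preceq BC$ and $h(D|z)=h(D|A)$ for $D\in\{B,C,BC\}$. Hence $h(z)=I(A;BC)=I(A;B)=I(z;B)$, so $z\preceq B$. Likewise $z\preceq C$. Then $h(z|A)\le I(B;C|A)=0$. Finally, $I(A;B)=I(AC;B)=I(B;C)$.
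\end{proof}

\subsection{Rank Functions and Subshifts}
Rings have a unit and need not be commutative. A \emph{marked ring} is a ring $\Lambda$ with a finite presentation over $\Z$ and a list of idempotents $e_1,\dots,e_d$, where $d\ge0$.

\begin{defn}[Rank Function]
A rank function on $\Lambda$ is a map $\rk:\Lambda\to[0,1]$ with $\rk(0)=0$, $\rk(1)=1$,
\[
\rk(ab)\le\min\{\rk(a),\rk(b)\},\qquad \rk(a+b)\le\rk(a)+\rk(b),
\]
and $\rk(e+f)=\rk(e)+\rk(f)$ for all idempotents $e,f$ with $ef=fe=0$. Nonzero elements may have rank zero.
\end{defn}

\begin{defn}[Approximate Representation]
An approximate representation of a marked ring, with ranks $\alpha\in[0,1]^d$, is a sequence of assignments of $t\times t$ matrices over finite fields to the generators, with $t\to\infty$, in which each relator has rank $o(t)$ and each $e_k$ has rank $\alpha_kt+o(t)$. The first condition makes the matrix of each element of $\Lambda$ well defined up to rank $o(t)$.
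\end{defn}

A subshift of $\mathcal{B}^{\Z}$, with $\mathcal{B}$ finite, is \emph{effectively closed} if it is defined by a computably enumerable list of forbidden words. A subshift of $\mathcal{A}^{\Z^2}$, with $\mathcal{A}$ finite, has \emph{finite type} if it is defined by finitely many forbidden finite patterns.

\begin{prop}[{\cite[Theorem 1]{DRS}}, \cite{AS}]\label{prop:drs}
For every effectively closed subshift $\mathsf{X}\subseteq\mathcal{B}^{\Z}$, there are a subshift of finite type $\mathsf{Y}\subseteq\mathcal{A}^{\Z^2}$ and a map $\mathcal{A}\to\mathcal{B}$ under which the image of $\mathsf{Y}$ is the set of arrays $(i,j)\mapsto x(i)$ with $x\in\mathsf{X}$.
\end{prop}

\section{The Class of Rings $\Lambda(Z)$}\label{sec:ring}

\begin{defn}[Profile]
A profile is a nonempty effectively closed set
\[
Z\subseteq\big(\{0\}\cup\{1/p:\ p\text{ prime}\}\big)\times[0,1]^d .
\]
We put $Z_p=\{\alpha:(1/p,\alpha)\in Z\}$, and let $Z_*$ be the projection of $Z$ to $[0,1]^d$. These sets are compact.
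\end{defn}

\subsection{The Tilings of a Profile}
Fix a profile $Z$. Let $\mathsf{X}$ be the set of pairs $(\mu,w)$, with $\mu\in\{0,1\}^{\Z}$ and $w\in(\{0,1\}^d)^{\Z}$, that satisfy two conditions.
\begin{enumerate}[label=(\roman*)]
\item Either $\mu$ is the indicator of a residue class modulo a prime $p$ (\emph{type $p$}), or it has at most one entry $1$ (\emph{type $0$}).
\item Some $z\in Z$ satisfies $\big\|\sum_{i\in I}(\mu(i),w(i))-|I|z\big\|_\infty\le1$ for every finite interval $I\subseteq\Z$.
\end{enumerate}
The point $z$ in (ii) is a uniform limit of averages. Its first coordinate is $1/p$ in type $p$, and $0$ in type $0$. We call its other coordinates the \emph{frequency} of $w$.

The subshift $\mathsf{X}$ is effectively closed. Condition (i) forbids a decidable set of words. For (ii), a finite word determines the compact rational box of all $z$ that satisfy the inequality on its subintervals. We forbid the word when this box misses $Z$. By compactness, such words can be enumerated, and a sequence that avoids them satisfies (ii).

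Let $\mathsf{T}\subseteq\{0,1\}^{\Z}$ be the Thue--Morse subshift. It is effectively closed and minimal, and it has no periodic point. Apply Proposition~\ref{prop:drs} to $\mathsf{X}\times\mathsf{T}$ and to $\mathsf{T}$. Shear the second result by $(i,j)\mapsto(i+j,j)$, and superimpose the two. This gives a subshift of finite type $\mathsf{Y}\subseteq\mathcal{A}^{\Z^2}$ with labelled letters, whose label arrays are exactly
\begin{equation}\label{eq:labels}
(i,j)\mapsto\big(\mu(i),w(i),\tau(i),\tau'(i+j)\big),\qquad(\mu,w)\in\mathsf{X},\quad\tau,\tau'\in\mathsf{T}.
\end{equation}
A position $(i,j)$ is a \emph{marker} if $\mu(i)=1$. It is a \emph{reset} if it is a marker or $\tau(i)\ne\tau'(i+j)$. Both properties depend only on the letter at that position.

\begin{lem}\label{lem:runs}
Suppose $y\in\mathsf{Y}$ has no markers. Then, for every $n\ge1$, some row of $y$ contains a reset followed by $n$ positions that are not resets.
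\end{lem}
\begin{proof}
By minimality, there are two values of $j$ with $\tau(i)=\tau'(i+j)$ for $i\in[n]$. If both agreements extended to all $i\le0$, then $\tau'$ would be periodic on a left half-line, and $\mathsf{T}$ would have a periodic point. So for one of these $j$ there is a largest $i\le0$ with $\tau(i)\neq\tau'(i+j)$. The position $(i,j)$ is the required reset.
\end{proof}

\subsection{The Ring $\Lambda(Z)$}
Give the alphabet $\mathcal{A}$ the structure of a cyclic group. We split each letter into a sum of two shares. This will let finitely many relations make the letters at all positions commute.

\begin{defn}[$\Lambda(Z)$]\label{def:ring}
The generators are $P_{ab}$ for $a,b\in\mathcal{A}$, the elements $D,T,T'$, and the units $s_i,\sigma_i,\sigma_i'$ for $i\in[2]$, together with their inverses. Put
\[
P'_a=\sum_bP_{ab},\qquad P''_b=\sum_aP_{ab},\qquad L_c=\sum_{a+b=c}P_{ab}.
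\]
Write $s^v=s_1^{v_1}s_2^{v_2}$ for $v\in\Z^2$, and $x^-=s_1^{-1}xs_1$. Let $\eta$, $\rho$ and $e_k$ be the sums of $L_c$ over the marker letters, the reset letters and the letters with $w_k=1$, respectively. The relations are as follows.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item The $P_{ab}$ are orthogonal idempotents with sum $1$.
\item The units $s_1,s_2,\sigma_1,\sigma_2$ commute pairwise, and so do $s_1,s_2,\sigma_1',\sigma_2'$.
\item Both $\sigma_i$ and $\sigma_i'$ commute with every $L_c$. The unit $\sigma_i^{-1}s_i$ commutes with every $P'_a$, and $(\sigma_i')^{-1}s_i$ commutes with every $P''_b$.
\item $\prod_vs^vL_{c_v}s^{-v}=0$ for each forbidden pattern $(c_v)$ of $\mathsf{Y}$, the factors being taken in any fixed order.
\item $D=D^-+1$ and $\eta D=0$.
\item $T=(1-\rho)(T^-+1)$ and $TT'=1-\rho$.
\end{enumerate}
The marked idempotents are $e_1,\dots,e_d$.
\end{defn}

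The counter $D$ will check that the distance between markers is zero in the field. The counter $T$ will check that markers are present.

\begin{thm}\label{thm:ring}
Let $Z$ be a profile.
\begin{enumerate}[label=(\alph*)]
\item For every rank function on $\Lambda(Z)$, the vector $(\rk(e_k))_{k\in[d]}$ lies in $\conv Z_*$. If $\rk(p)=0$, it lies in $\conv Z_p$.
\item For every $\alpha\in Z_*$, the ring $\Lambda(Z)$ has an approximate representation with ranks $\alpha$. If $\alpha\in Z_p$, it has one over $\F_p$.
\end{enumerate}
\end{thm}

We prove the necessary condition (a) first, and then the sufficient condition (b).

\begin{proof}[Proof of (a)]
By (R2) and (R3), $s^vP'_as^{-v}=\sigma^vP'_a\sigma^{-v}$. This element commutes with $\sigma^vL_c\sigma^{-v}=L_c$, because $P'_a$ commutes with $L_c$. In the same way, $s^vP''_bs^{-v}$ commutes with $L_c$. Since $L_{c'}=\sum_{a+b=c'}P'_aP''_b$, all the elements $s^vL_cs^{-v}$ commute with one another.

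For each $v$, these elements are orthogonal idempotents with sum $1$. They therefore define a homomorphism to $\Lambda(Z)$ from the ring of locally constant integer functions on $\mathcal{A}^{\Z^2}$, sending the indicator of $\{y(v)=c\}$ to $s^vL_cs^{-v}$. A clopen set disjoint from $\mathsf{Y}$ is covered by finitely many translates of forbidden patterns, so (R4) sends its indicator to zero. Thus every clopen $U\subseteq\mathsf{Y}$ has a well-defined idempotent $1_U$. The function $U\mapsto\rk(1_U)$ is finitely additive. It is shift invariant, since conjugation by a unit preserves rank. By compactness it extends to an invariant Borel probability measure $\Pr$ on $\mathsf{Y}$.

By invariance and (ii), the vector $(\rk(e_k))_k=\mathbb{E}\,w(0)$ is the expected frequency of $w$. It therefore lies in $\conv Z_*$. Now suppose $\rk(p)=0$. It suffices to show that $\mu$ almost surely has type $p$.

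\emph{Type $\ell\ne p$.} Let $U=\{\mu(0)=\mu(-\ell)=1\}$. Relation (R5) gives
\[
1_UD=0,\qquad 1_U\,s_1^{-\ell}Ds_1^{\ell}=0,\qquad D=s_1^{-\ell}Ds_1^{\ell}+\ell .
\]
Hence $\ell\,1_U=0$. As $\ell$ and $p$ are coprime, $1_U$ is a multiple of $p$, so $\Pr(U)=0$. The translates of $U$ cover type $\ell$.

\emph{Type $0$.} The set where $\mu$ has exactly one entry $1$ is a disjoint union of infinitely many translates of one set, so it is null. For $n\ge0$, let $U_n$ be the event that $(-n,0)$ is a reset and $(-n+1,0),\dots,(0,0)$ are not. Then $1_{U_0}T=\rho T=0$, and $1_{U_n}=(1-\rho)1_{U_{n-1}}^-$ for $n\ge1$. By (R6) and induction,
\[
1_{U_n}T=1_{U_n}(T^-+1)=(1-\rho)(1_{U_{n-1}}T)^-+1_{U_n}=n\,1_{U_n}.
\]
Therefore $1_{U_p}=1_{U_p}TT'=p\,1_{U_p}T'$, and $\Pr(U_p)=0$. By Lemma~\ref{lem:runs}, the translates of $U_p$ cover all tilings without markers.
\end{proof}

\begin{proof}[Proof of (b)]
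Let $(z_0,\alpha)\in Z$, and put $w_k(i)=\lfloor(i+1)\alpha_k\rfloor-\lfloor i\alpha_k\rfloor$. Let $n$ be large. If $z_0=1/p$, let $\mu$ be the indicator of $p\Z$ and let $\F=\F_p$. If $z_0=0$, let $\mu=0$ and let $\F$ be a prime field with more than $n$ elements. In both cases $(\mu,w)\in\mathsf{X}$. Fix $y\in\mathsf{Y}$ with these labels, and regard its restriction to $\{0,\dots,n-1\}^2$ as a function on the torus $(\Z/n)^2$.

The generators act on the $\F$-valued functions of pairs $(v,\ba)$, where $v\in(\Z/n)^2$ and $\ba:(\Z/n)^2\to\mathcal{A}$. Setting $\bb(u)=y(v+u)-\ba(u)$ gives a second coordinate system $(v,\bb)$ on these pairs. Let $P_{ab}$ multiply by the indicator of $\{\ba(0)=a,\ \bb(0)=b\}$. Then $L_c$ multiplies by the indicator of $\{y(v)=c\}$. Define
\[
(s^u\phi)(v,\ba)=\phi(v+u,\ba(\cdot+u)),\qquad(\sigma^u\phi)(v,\ba)=\phi(v,\ba(\cdot+u)).
\]
The operator $s^u$ has the same form in the coordinates $(v,\bb)$. Define $\sigma'$ like $\sigma$ in those coordinates. Then (R1)--(R3) hold exactly.

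Let $D$ multiply by $v_1\in\{0,\dots,n-1\}$. Let $T$ multiply by the distance from $v$ to the nearest position, weakly to its left in its row, that is a reset or lies in column $0$. This distance is smaller than the characteristic of $\F$, so it vanishes in $\F$ only when it is zero. Let $T'$ multiply by its inverse where it is nonzero, and by $0$ elsewhere. The relators (R4)--(R6) are now diagonal matrices. Their entries vanish unless $v$ is within a bounded distance of the boundary of the square, which happens for a fraction $O(1/n)$ of the entries. The normalized rank of $e_k$ is $\alpha_k+O(1/n)$.
\end{proof}

\section{The Class of Index Coding Instances $\I(\Lambda)$}\label{sec:inst}

\subsection{The Instance $\I(\Lambda)$}
Let $\Lambda$ be a marked ring. Write each relator, and each $1-e_k$, as an expression built from $0$, $\pm1$ and the generators by sums and products. Let $\Lambda_0\subseteq\Lambda$ be the finite set consisting of $0$, $\pm1$, the generators and the values of all subexpressions. A \emph{form} of arity $n\in[3]$ is a vector $f\in\Lambda_0^n$.

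Let $J=[13]$, and let $x_i$, $i\in J$, be the standard basis of the left module $\Lambda^J$. The ground set $E$ consists of the symbols $x_i$, and of one symbol $f(i;\bj)$ for every form $f$ of arity $n$ and all distinct $i,j_1,\dots,j_n\in J$. To the latter symbol we attach the vector
\[
x_i-f_1x_{j_1}-\dots-f_nx_{j_n}\in\Lambda^J .
\]
A \emph{constraint} is a pair $c=(u,S)$, with $u\in E$ and $S\subseteq E\setminus\{u\}$, such that the vector of $u$ is a left $\Lambda$-combination of the vectors of $S$. There are finitely many. We write
\[
x_M=\{x_i:i\in M\},\qquad\delta_{ij}=1(i;j),\qquad S_k=\{x_1,\ (1-e_k)(1;2)\},\qquad r=|E|-13 .
\]

\begin{defn}[$\I(\Lambda)$]\label{def:inst}
The users, their interfering sets and their sizes are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
User & Interfering set & Size\\
\hline
$k\in[d]$ & $E\setminus S_k$ & $\alpha_k$\\
$u\in E$ & $\emptyset$ & $1$\\
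$c$, for each constraint $c=(u,S)$ & $E\setminus(S\cup\{u\})$ & $1$\\
$c'$, for each constraint $c=(u,S)$ & $\{u,c\}$ & $r-1$\\
\hline
\end{tabular}
\end{center}
For $\alpha\in\mathbb{R}^d_{\ge0}$, let $\bR(\alpha)$ be the vector of sizes divided by $r$.
\end{defn}

Expressing dependences as demands follows \cite{ESG,BKL}. The user $c'$ aligns message $c$ with message $u$, as in the groupcast-to-unicast reduction of \cite{MCJ}.

\begin{thm}\label{thm:inst}
Let $\Lambda$ be a marked ring and $\I=\I(\Lambda)$.
\begin{enumerate}[label=(\alph*)]
\item If $\bR(\alpha)\in\R(\I)$, then $\Lambda$ has a rank function with $\rk(e_k)\ge\alpha_k$ for all $k$. If $\bR(\alpha)\in\R_p(\I)$, it has one that also satisfies $\rk(p)=0$.
\item If $\Lambda$ has an approximate representation with ranks $\alpha$, then $\bR(\alpha)$ is a limit of rate vectors of linear codes for $\I$ over the fields of that representation.
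\end{enumerate}
\end{thm}

Part (a) combines Lemma~\ref{lem:adm} with Propositions~\ref{prop:ent} and~\ref{prop:lin}. Part (b) is proved in Subsection~\ref{sub:enc}.

\subsection{On the Reduction from Index Coding to Polymatroids}
\begin{defn}[Admissible Polymatroid]
A polymatroid $h$ on $E$ is \emph{$\alpha$-admissible} if $u\preceq S$ for every constraint $(u,S)$, and
\[
h(u)\le1\quad(u\in E),\qquad h(E)\ge13,\qquad h(S_k)\le2-\alpha_k\quad(k\in[d]).
\]
\end{defn}
The constraints give $E\preceq x_J$. With the first two inequalities, this implies
\begin{equation}\label{eq:basis}
h(E)=13,\qquad h(x_M)=|M|\quad(M\subseteq J).
\end{equation}

\begin{lem}\label{lem:adm}
If $\bR(\alpha)\in\R(\I)$, there is an almost entropic $\alpha$-admissible polymatroid. If $\bR(\alpha)\in\R_p(\I)$, there is one in $\Gamma_p$.
\end{lem}
\begin{proof}
Take codes whose rates tend to $\bR(\alpha)$. Let the messages $X_i$ be independent and uniform, and let $Y$ be the broadcast. Measure entropy in units of $(\log|\mathcal{Y}|)/r$, so that $H(X_i)$ tends to the size of user $i$. Pass to a subsequence along which the limits
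\[
g(S)=\lim H(Y|X_{[m]\setminus S})\quad(S\subseteq[m]),\qquad
h(S)=\lim H(X_S|Y,X_{[m]\setminus E})\quad(S\subseteq E)
\]
exist. Since the messages are independent, $g$ is a polymatroid, and $g\le r$. Correct decoding gives
\begin{equation}\label{eq:gdec}
g(S\cup\{i\})=g(S)+\text{size}(i)\qquad\text{for }S\subseteq B_i .
\end{equation}
The function $h$ is almost entropic, $h(u)\le1$, and the chain rule gives
\begin{equation}\label{eq:dual}
h(S)=|S|+g(E\setminus S)-g(E).
\end{equation}

Let $c=(u,S)$ be a constraint. By \eqref{eq:gdec}, $g(u)=g(c)=1$, and user $c'$ forces $g(\{u,c\})\le r-(r-1)=1$. So $u\equiv c$ in $g$. Hence $g(B_c\cup\{u\})=g(B_c\cup\{c\})=g(B_c)+1$. By \eqref{eq:dual}, this says $h(u|S)=0$. Also $h(E)=|E|-g(E)\ge13$. Thus \eqref{eq:basis} holds and $g(E)=r$. User $k\in[d]$ now gives $\alpha_k\le r-g(E\setminus S_k)=2-h(S_k)$.

For a linear code, the conditional law of $X_E$ is uniform on a coset of $\ker\bH^E$. The entropy of $X_S$ is then proportional to the dimension of the span of its coordinate functionals on that kernel. So $h\in\Gamma_p$.
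\end{proof}

\subsection{The Converse for Nonlinear Codes}\label{sub:ent}
Let $h$ be almost entropic and $\alpha$-admissible. Apply Lemma~\ref{lem:ci} repeatedly, treating every eligible triple of finite sets at some stage. This extends $h$ to the finite subsets of a countable set $\Omega\supseteq E$ that contains an element $z$ for every such triple. We identify equivalent elements of $\Omega$. For example, $\delta_{ij}\equiv\delta_{ji}$ by the constraints.

\begin{defn}[Gate and Program]
Let $M\subseteq J$ and $i\in J\setminus M$. An element $u\in\Omega$ is a \emph{gate from $M$ to $i$} if
\[
h(u)\le1,\qquad u\preceq x_{M\cup\{i\}},\qquad x_i\preceq\{u\}\cup x_M .
\]
It is then also a gate to $i$ from any larger set that omits $i$. A \emph{program} with inputs $M$ is a list $G=(u_1,\dots,u_n)$, where $u_a$ is a gate from $M\cup\{i_1,\dots,i_{a-1}\}$ to $i_a$. The indices $i_1,\dots,i_n$ are its \emph{wires}.
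\end{defn}

\begin{lem}\label{lem:prog}
Let $G$ be a program with inputs $M$ and wires $W$.
\begin{enumerate}[label=(\alph*)]
\item $G\cup x_M\equiv x_{M\cup W}$, $h(G)=|W|$, and $G$ is independent of $x_M$.
\item Let $G'\preceq G$ be a program with inputs $M$ and wires $W'$. If $u\preceq G$ and $u\preceq x_{M\cup W'}$, then $u\preceq G'$. In particular, at most one gate from $M$ to a given index is below $G$.
\item If $u\preceq G$ is a gate from $M$ to $i\in W$, then $h(x_i|G)=h(x_i|u)$.
\end{enumerate}
\end{lem}
\begin{proof}
The equivalence in (a) follows by induction along $G$. It gives $h(G\cup x_M)=|M|+|W|$, while $h(G)\le|W|$. This proves (a).

In (b), the set $\{u\}\cup G'$ is independent of $x_M$ and below $x_{M\cup W'}$. So its rank is at most $|W'|=h(G')$.

In (c), $h(G|u)=|W|-1=h(G|x_{M\cup\{i\}})$, and $h(G|u,x_i)$ lies between these two quantities. Thus $I(G;x_i|u)=0$.
\end{proof}

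\begin{defn}[Operation]
A \emph{move} $l\to l'$ replaces one entry $l$ of a tuple $(i;\bj)$ of distinct indices by an unused index $l'$. An \emph{operation} $f$ of arity $n\in[3]$ assigns to each tuple $(i;j_1,\dots,j_n)$ of distinct indices a gate $f(i;\bj)$ from $\{j_1,\dots,j_n\}$ to $i$, subject to one condition: if a move $l\to l'$ changes the gate from $u$ to $u'$, then $u'\preceq\{u,\delta_{ll'}\}$. Let $O_n$ be the set of operations of arity $n$.
\end{defn}

By the constraints, each form $f$ defines an operation $[f]$. The unit vectors define the \emph{projections} $\pi_a$, with $\pi_a(i;\bj)\equiv\delta_{ij_a}$. The next lemma composes operations, although no linear structure is available.

\begin{lem}\label{lem:comp}
Let $f\in O_b$ and $g_1,\dots,g_b\in O_n$. There is a unique $f\circ(g_1,\dots,g_b)\in O_n$ whose gate at $(i;\bj)$ is below the program
\[
G(i,\bk,\bj)=\big(g_1(k_1;\bj),\dots,g_b(k_b;\bj),\ f(i;\bk)\big)
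\]
for all choices of distinct indices. This composition is associative, and $\pi_a\circ(g_1,\dots,g_b)=g_a$.
\end{lem}
\begin{proof}
Take a tuple $\bk'$ of $b$ unused indices, and put
\[
A=\{x_i\}\cup x_{\bj},\qquad B=G(i,\bk,\bj),\qquad C=G(i,\bk',\bj).
\]
Lemma~\ref{lem:prog}(a) gives
\[
h(A)=n+1,\quad h(B)=h(C)=b+1,\quad h(AB)=h(AC)=n+b+1,\quad h(ABC)=n+2b+1 .
\]
The moves $k_a\to k'_a$ show that $C\preceq B\cup\{\delta_{k_ak'_a}:a\in[b]\}$, so $h(BC)\le2b+1$. Equality holds, because adding $x_{\bj}$ raises the rank to $n+2b+1$. Substituting these values, we get
\[
I(A;B|C)=I(A;C|B)=I(B;C|A)=0,\qquad I(B;C)=1 .
\]
So some $z\in\Omega$ of rank $1$ is below $A$, $B$ and $C$. Being below $B$, it is independent of $x_{\bj}$. Hence $\{z\}\cup x_{\bj}\equiv A$, and $z$ is a gate from $\bj$ to $i$. By Lemma~\ref{lem:prog}(b), it is the only such gate below $B$, and the only one below $C$. Any two choices of $\bk$ are both disjoint from a third, since $1+n+3b\le13$. So $z$ depends only on $(i;\bj)$.

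Suppose a move $l\to l'$ changes $z$ to $z'$. Choose $\bk$ avoiding $l'$. Then $z'\preceq B\cup\{\delta_{ll'}\}$, because $f$ and the $g_a$ are operations. Both $B\cup\{\delta_{ll'}\}$ and $\{z,\delta_{ll'}\}$ are programs with the inputs of $z'$: put $\delta_{ll'}$ last if $l=i$, and first otherwise. Lemma~\ref{lem:prog}(b) gives $z'\preceq\{z,\delta_{ll'}\}$. Thus the gates $z$ form an operation.

For associativity, write a threefold composition as one program with three layers. It uses at most $3+3+3+1$ indices. The gates of both bracketings are below this program, so they agree by Lemma~\ref{lem:prog}(b). The projection law follows in the same way from $g_a(i;\bj)\preceq\{g_a(k_a;\bj),\delta_{ik_a}\}$.
\end{proof}

\begin{lem}\label{lem:mod}
Each $O_n$ is a left $\Lambda$-module with addition $y+y'=[(1,1)]\circ(y,y')$. The notation $[a]\in O_1$ extends to all $a\in\Lambda$ so that $[a]=a[1]$ and $ay=[a]\circ y$ for $y\in O_n$.
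\end{lem}
\begin{proof}
Let $f,g_1,\dots,g_b$ be forms such that $f'=\sum_af_ag_a$ is also a form. In $\Lambda^J$,
\[
x_i-f'\cdot x_{\bj}=(x_i-f\cdot x_{\bk})+\sum_af_a\,(x_{k_a}-g_a\cdot x_{\bj}).
\]
This gives a constraint, so $[f']=[f]\circ([g_1],\dots,[g_b])$. By associativity and the projection law, we may substitute arbitrary elements of $O_n$ for the variables in such identities.

Consider the laws
\[
y+y'=y'+y,\quad(y+y')+y''=y+(y'+y''),\quad0y=0y',\quad y+0y=y,\quad y+(-1)y=0y,
\]
and $a(y+y')=ay+ay'$ for $a\in\Lambda_0$, where $ay$ means $[a]\circ y$. Each has at most three variables, and all its subterms are forms. So these laws hold in $O_n$. Thus $O_n$ is an abelian group, on which each $a\in\Lambda_0$ acts as an endomorphism. For the same reason, the action respects every sum or product of two elements of $\Lambda_0$ that lies in $\Lambda_0$. By the choice of $\Lambda_0$, the relators act as zero, and the action extends to $\Lambda$.

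Define $[a]=a[1]$ for $a\in\Lambda$. This agrees with the earlier notation on $\Lambda_0$. By associativity, the map $O_1\to O_n$, $f\mapsto f\circ y$, respects addition and the generators, so it is $\Lambda$-linear. It sends $[1]$ to $y$, and therefore $[a]$ to $ay$.
\end{proof}

\begin{prop}\label{prop:ent}
If there is an almost entropic $\alpha$-admissible polymatroid, then $\Lambda$ has a rank function with $\rk(e_k)\ge\alpha_k$ for all $k$.
\end{prop}
\begin{proof}
For an operation $y$, put $\nu(y)=h(x_i\,|\,y(i;\bj))$. This does not depend on the tuple. Indeed, let a move $l\to l'$ change the gate from $u$ to $u'$. The set $\{u,\delta_{ll'}\}$ can be ordered as a program with the inputs of $u$, and as one with the inputs of $u'$. Given this set, $x_l$ and $x_{l'}$ determine each other. So Lemma~\ref{lem:prog}(c) gives the same value for $u$ and $u'$. Any two tuples are connected by moves.

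By Lemma~\ref{lem:prog}(c), $\nu(f\circ(g_1,\dots,g_b))=h(x_i|G)$ for $G=G(i,\bk,\bj)$. Since $G$ contains $f(i;\bk)$, and $x_i\preceq G\cup x_{\bk}$,
\begin{equation}\label{eq:nu}
\nu\big(f\circ(g_1,\dots,g_b)\big)\le\min\Big\{\nu(f),\ \sum_a\nu(g_a)\Big\}.
\end{equation}
Define $\rk(a)=\nu([a])$. Then $\rk(0)=0$, because $0(i;j)\equiv x_i$. Also $\rk(1)=1$, because $\delta_{ij}$ is a gate from $\{i\}$ to $j$ and so is independent of $x_i$. The inequalities for sums and products follow from \eqref{eq:nu} and Lemma~\ref{lem:mod}.

Let $e,f$ be orthogonal idempotents, and put $y=e\pi_1+f\pi_2\in O_2$. Since $(e+f)y=y$, inequality \eqref{eq:nu} gives $\nu(y)\le\rk(e+f)$. For a lower bound, use the program
\[
G=\big([e](k_1;j_1),\ [f](k_2;j_2),\ [(1,1)](i;k_1,k_2),\ [e](l_1;i),\ [f](l_2;i)\big)
\]
with inputs $\bj=(j_1,j_2)$. Call its first two gates $u_1,u_2$. By a move and Lemma~\ref{lem:prog}(b), the gate of $e\pi_1$ at any tuple $(k;\bj)$ is $[e](k;j_1)$, and similarly for $f\pi_2$. Hence $y(i;\bj)\preceq G$. Since $ey=e\pi_1$, we also get $[e](l_1;j_1)\preceq G$. The set $\{u_1,[e](l_1;j_1)\}$ is below $\{u_1,\delta_{k_1l_1}\}$, and both sets have rank $2$. So $\delta_{k_1l_1}\preceq G$. As $x_{l_1}\preceq G\cup\{x_i\}$, it follows that $x_{k_1}\preceq G\cup\{x_i\}$. The same holds for $x_{k_2}$. Therefore
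\[
\nu(y)=h(x_i|G)\ge h(x_{k_1},x_{k_2}|G)=h(x_{k_1},x_{k_2}|u_1,u_2)=\rk(e)+\rk(f).
\]
The middle equality holds because the last three gates form a program with inputs $\{j_1,j_2,k_1,k_2\}$, and so are independent of $x_{\{j_1,j_2,k_1,k_2\}}$. The last holds because $x_{\{j_1,k_1\}}$ is independent of $x_{\{j_2,k_2\}}$. Thus $\rk$ is a rank function.

Finally, $2-\alpha_k\ge h(S_k)=1+\rk(1-e_k)=2-\rk(e_k)$.
\end{proof}

\subsection{The Converse for Linear Codes}
The next argument is an approximate von Staudt construction; compare \cite{KPY,KY}.

\begin{prop}\label{prop:lin}
If $\Gamma_p$ contains an $\alpha$-admissible polymatroid, then $\Lambda$ has a rank function with $\rk(p)=0$ and $\rk(e_k)\ge\alpha_k$ for all $k$.
\end{prop}
\begin{proof}
Write $h(S)=\lim t^{-1}\dim\sum_{u\in S}U_u$ along a sequence of integers $t\to\infty$, and fix a nonprincipal ultrafilter on the sequence. Let $Q$ be the ring of sequences of $t\times t$ matrices over $\F_p$, modulo those whose normalized rank has ultralimit zero. The ultralimit of the normalized rank is a rank function $\rk$ on $Q$, with $\rk(p)=0$. Its additivity on orthogonal idempotents follows from $\mathrm{diag}(e,f)=\binom{e}{f}(e+f)(e\ \ f)$. One-sided inverses in $Q$ are two-sided, since $\rank(1-ab)=\rank(1-ba)$ for square matrices.

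Every $u\in E$ is a basis element or a gate, so $h(u)=1$. Choose a matrix $\xi_u$ with $t$ rows whose row space agrees with $U_u$ up to $o(t)$ dimensions. Modulo matrices of negligible rank, the $\xi_u$ lie in a left $Q$-module, and $u\preceq S$ implies $\xi_u\in\sum_{v\in S}Q\xi_v$. By \eqref{eq:basis}, the $\xi_{x_i}$ are $Q$-independent. We denote them by $x_i$, and regard each $\xi_u$ as a vector of $Q^J$.

The vector of $f(i;\bj)$ is supported on $i$ and $\bj$. Its coefficient at $x_i$ is invertible, because $x_i\preceq\{f(i;\bj)\}\cup x_{\bj}$. Scale it so that this coefficient is $1$. Both coefficients of $\delta_{i1}$ are invertible, so after rescaling the $x_i$, and renormalizing, we may assume $\delta_{i1}=x_i-x_1$. The constraints $\delta_{1j}\preceq\delta_{j1}$ and $\delta_{ij}\preceq\{\delta_{i1},\delta_{j1}\}$ then give $\delta_{ij}=x_i-x_j$ for all $i\ne j$.

We continue to compare coefficients. The constraints for moves show that $a(i;j)=x_i-\varphi(a)x_j$ for $a\in\Lambda_0$, with $\varphi(a)\in Q$ independent of $i,j$. The constraint $\delta_{ik}\preceq\{(1,1)(i;k,l),x_l\}$, and its counterpart for $\delta_{il}$, give $(1,1)(i;k,l)=x_i-x_k-x_l$. The constraints
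\[
(ab)(i;j)\preceq\{a(i;k),\,b(k;j)\},\qquad(a+b)(i;j)\preceq\{(1,1)(i;k,l),\,a(k;j),\,b(l;j)\}
\]
give $\varphi(ab)=\varphi(a)\varphi(b)$ and $\varphi(a+b)=\varphi(a)+\varphi(b)$ whenever the elements involved lie in $\Lambda_0$. Hence $\varphi$ extends to a ring homomorphism $\Lambda\to Q$. Pull $\rk$ back along it. As before, $2-\alpha_k\ge h(S_k)=1+\rk(1-e_k)=2-\rk(e_k)$.
\end{proof}

\subsection{The Encoding Matrix}\label{sub:enc}
\begin{proof}[Proof of Theorem~\ref{thm:inst}(b)]
Take one term of the approximate representation, of size $t$ over a field $\F$. Evaluating the vector attached to $u\in E$ gives a linear map $\xi_u:\F^{13t}\to\F^t$. Each constraint $(u,S)$ is witnessed by finitely many identities in $\Lambda$. So $\xi_u$ is a linear function of $(\xi_v)_{v\in S}$ on a subspace of codimension $o(t)$. Let $V$ be the intersection of these subspaces. Then $\dim V=13t-o(t)$, and $\xi=(\xi_u)_{u\in E}$ is injective.

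Let $\bH^E$ be a parity-check matrix of $\xi(V)\subseteq(\F^t)^E$ with independent rows. It has $rt+o(t)$ rows. For a constraint $c=(u,S)$, a vector of $\ker\bH^E$ that vanishes on $S$ also vanishes on $u$. Equivalently,
\[
\rank\bH^{B_c\cup\{u\}}=\rank\bH^{B_c}+t .
\]
Every $u\in E$ is the first entry of some constraint, so $\bH^{\{u\}}$ has rank $t$. Put $\bH^{\{c\}}=\bH^{\{u\}}$. Let the columns of $\bH^{\{c'\}}$ be a basis of a complement of $\col\bH^{\{u\}}$. For $k\in[d]$, let the columns of $\bH^{\{k\}}$ be a basis of a complement of $\col\bH^{B_k}$. Then \eqref{eq:dec} holds for every user. User $c'$ receives $(r-1)t+o(t)$ symbols. The number received by user $k$ is the codimension of the projection of $\xi(V)$ to $S_k$, namely
\[
2t-\big(t+\rank(1-e_k)\big)+o(t)=\alpha_kt+o(t).
\]
Here we used the matrix identity $\rank(e)+\rank(1-e)=t+\rank(e-e^2)$. The rates therefore tend to $\bR(\alpha)$.
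\end{proof}

\section{One Instance for All Characteristics}\label{sec:main}

\subsection{Effective Families of Regions}
\begin{thm}\label{thm:eff}
Let $Z$ be a profile and $\I=\I(\Lambda(Z))$. For every prime $p$ and every power $q$ of $p$,
\[
\{\alpha\ge0:\bR(\alpha)\in\R_q(\I)\}=\corn(Z_p),\qquad\{\alpha\ge0:\bR(\alpha)\in\R(\I)\}=\corn(Z_*).
\]
\end{thm}
\begin{proof}
Parts (a) of Theorems~\ref{thm:ring} and~\ref{thm:inst} give both inclusions from left to right. Parts (b) show that the left sides contain $Z_p$ and $Z_*$. The left sides are corners by Remark~\ref{rem:nec}.
\end{proof}

We will use the curve $\gamma(x)=(x,1-x^2)$, $x\in[0,1]$. If $\gamma(x)\le\sum_j\theta_j\gamma(x_j)$ for a convex combination with positive weights, then
\begin{equation}\label{eq:strict}
\sum_j\theta_j(x_j-x)^2\le x^2-2x^2+x^2=0,\qquad\text{so every }x_j=x .
\end{equation}

\begin{exmp}[$p$-Fano Behaviour for Every $p$]
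Let $N=\{0\}\cup\{1/p:p\text{ prime}\}$ and $Z=\{(z,\gamma(z)):z\in N\}$. In the resulting instance, a planar section of the capacity region has an extreme point $\gamma(1/p)$ for every prime $p$. Linear codes over $\F_q$ reach this rational point exactly when $\F_q$ has characteristic $p$.
\end{exmp}

\begin{exmp}[$p$-non-Fano Behaviour for Every $p$]
Let $Z$ be $N\times\gamma(N)$ with the points $(1/p,\gamma(1/p))$ removed. The section of the capacity region is the same. By \eqref{eq:strict}, linear codes now reach $\gamma(1/p)$ exactly when the characteristic is not $p$.
\end{exmp}

\subsection{Arbitrary Families of Regions}
There are uncountably many families of corners, but only countably many instances. We store the family in the rates of two users.

\begin{thm}\label{thm:main}
For every $d\ge1$, there are a unicast instance $\I_d$, with $m$ users, and a positive integer $r$ with the following property. Let $K\subseteq[0,1]^d$ be a corner, and let $K_p\subseteq K$ be a corner for each prime $p$. Then there is $\bb\in\mathbb{R}_{\ge0}^{m-d}$ such that
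\[
\{\alpha:(\alpha/r,\bb)\in\R(\I_d)\}=K,\qquad\{\alpha:(\alpha/r,\bb)\in\R_q(\I_d)\}=K_p
\]
for every prime $p$ and every power $q$ of $p$.
\end{thm}
\begin{proof}
Computably enumerate the open rational boxes $Q_1,Q_2,\dots$ in $\mathbb{R}^d$. Fix a computable bijection $\langle\cdot,\cdot\rangle$ from $(\{0\}\cup\{\text{primes}\})\times\{1,2,\dots\}$ to $\{1,2,\dots\}$. For a binary sequence $\omega$, define
\[
x(\omega)=\sum_{k\ge1}2\omega_k3^{-k},\qquad
K^\omega=[0,1]^d\setminus\bigcup_{n:\ \omega_{\langle0,n\rangle}=1}Q_n,\qquad
K_p^\omega=K^\omega\setminus\bigcup_{n:\ \omega_{\langle p,n\rangle}=1}Q_n .
\]
Let $Z$ consist of the points $(0,\alpha,\gamma(x(\omega)))$ with $\alpha\in K^\omega$, and the points $(1/p,\alpha,\gamma(x(\omega)))$ with $\alpha\in K_p^\omega$, over all $\omega$ and $p$.

The set $Z$ is a profile of dimension $d+2$. To see this, start from the product of $N$, the cube $[0,1]^d$ and the image of the Cantor set under $\gamma$. This product is effectively closed. Inside it, each condition ``the first coordinate is $1/p$'', ``$\omega_k=1$'' or ``$\alpha\in Q_n$'' is cut out by a computable finite union of open rational boxes. We obtain $Z$ by deleting a computable list of finite intersections of these sets.

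Put $\I_d=\I(\Lambda(Z))$. This instance depends only on $d$. Given $K$ and the $K_p$, set $\omega_{\langle0,n\rangle}=1$ exactly when $Q_n$ misses $K$, and $\omega_{\langle p,n\rangle}=1$ exactly when $Q_n$ misses $K_p$. Since the sets are closed and $K_p\subseteq K$, we have $K^\omega=K$ and $K_p^\omega=K_p$. Define $\bb$ by $\bR(\alpha,\gamma(x(\omega)))=(\alpha/r,\bb)$.

By Theorem~\ref{thm:eff}, $(\alpha/r,\bb)\in\R_q(\I_d)$ exactly when $\alpha\ge0$ and $(\alpha,\gamma(x(\omega)))$ is dominated by a convex combination of points of $Z_p$. By \eqref{eq:strict} and the injectivity of $x(\cdot)$, all points in such a combination belong to this same $\omega$. The condition is therefore $\alpha\in\corn(K_p^\omega)=K_p$. The same argument with $Z_*$ gives $\corn(K^\omega)=K$ for $\R(\I_d)$.
\end{proof}

By Remark~\ref{rem:nec}, the requirements that the sets be corners and that $K_p\subseteq K$ cannot be weakened. Points of $K$ that lie in no $K_p$ are reached by linear codes over prime fields of growing size.

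\subsection{Sets of Primes, Rank Inequalities and Broadcast Rates}
\begin{cor}\label{cor:sets}
For every set $S$ of primes, there is a real rate vector $\bR_S\in\R(\I_1)$ such that $\bR_S\in\R_q(\I_1)$ exactly when the characteristic of $\F_q$ lies in $S$. No multiple $\theta\bR_S$ with $\theta>1$ lies in $\R(\I_1)$.
\end{cor}
\begin{proof}
Take $K=[0,1]$, with $K_p=K$ for $p\in S$ and $K_p=\emptyset$ otherwise, and let $\alpha=1$. For any constraint $c$, user $c'$ does not know message $c$. So the acyclic-set bound \cite{BBJK} gives $R_c+R_{c'}\le1$ on $\R(\I_1)$. Our vector meets this bound with equality.
\end{proof}

\begin{cor}\label{cor:ineq}
There is an absolute constant $n_0$ such that, for every prime $p$, some linear rank inequality in $n_0$ subspaces is valid over $\F_q$ exactly when $\F_q$ has characteristic $p$.
\end{cor}
\begin{proof}
Let $E$ be the ground set of $\I_1$, and let $n_0=|E|$. Take $S$ to be the set of primes other than $p$, and write $\bR_S=\bR(\alpha)$ with $\alpha\in[0,1]^3$. The $\alpha$-admissible polymatroids form a compact convex set. It meets $\Gamma_\ell$ for each $\ell\ne p$, by Lemma~\ref{lem:adm}. It misses $\Gamma_p$, by Proposition~\ref{prop:lin} and Theorem~\ref{thm:ring}(a), because $\alpha\notin\corn(Z_p)$. Hence some linear functional is nonnegative on the closed convex cone $\Gamma_p$ and negative on this set. The corresponding inequality holds over $\F_p$ and fails over every other prime field. Restriction and extension of scalars give the statement for all $\F_q$.
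\end{proof}

The last consequence is in the equal-rate model of \cite{SSA}. Here the instance depends on the set of primes.

\begin{cor}\label{cor:sym}
Let $S$ be a set of primes whose complement among the primes is computably enumerable. There is a unicast instance $\I$ with $\inf_q\lambda_q(\I)=\beta(\I)$ such that $\lambda_q(\I)=\beta(\I)$ exactly when the characteristic of $\F_q$ lies in $S$. For $S=\emptyset$, no finite field minimizes $\lambda_q(\I)$.
\end{cor}
\begin{proof}
The set $Z=\{0\}\cup\{1/p:p\in S\}$ is a profile with $d=0$. All sizes in $\I(\Lambda(Z))$ are then $1$ or $r-1$, and $\bR$ is a single vector. Form $\I$ by replacing each user $c'$ by $r-1$ users, each interfered with by $u$, by $c$ and by the other $r-2$. Together with $c$, these users form an acyclic set of size $r$, so $\beta(\I)\ge r$ \cite{BBJK}.

Grouping the new messages turns equal-rate linear codes for $\I$, with broadcast rates tending to $r$, into codes for $\I(\Lambda(Z))$ with rates tending to $\bR$. Shortening messages by a vanishing fraction and splitting each $c'$ reverses this. By Theorem~\ref{thm:eff}, $\lambda_q(\I)=r$ exactly when the characteristic lies in $S$. Since $0\in Z$, parts (b) of Theorems~\ref{thm:ring} and~\ref{thm:inst} give $\inf_q\lambda_q(\I)=r$. Hence $\beta(\I)=r$.
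\end{proof}

In particular, the minimum over $q$ that defines the overall linear broadcast rate in \cite{SSA} must in general be read as an infimum.

\section{Conclusion}
The $p$-Fano and $p$-non-Fano instances separate one characteristic from the rest. We have shown that a single instance can treat all characteristics independently. On $d$-dimensional coordinate sections, and up to scale, its linear regions and its capacity region obey only the conditions of Remark~\ref{rem:nec}. The converse covers all nonlinear codes, because their entropies already determine a rank function on a ring.

Our instances inherit the very large size of the tile sets in Proposition~\ref{prop:drs}. We do not know the least number of users in Theorem~\ref{thm:main}, or the least $n_0$ in Corollary~\ref{cor:ineq}. Our results concern limits of rates, and do not say when a rate is attained at a finite block length. We also do not know whether the computability condition in Corollary~\ref{cor:sym} is necessary.

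\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{DFZ05} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 8, 2005.
\bibitem{ESG} S. El Rouayheb, A. Sprintson, and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{Lin} B. Lindstr\"om, ``On the algebraic characteristic set for a class of matroids,'' \emph{Proc. Amer. Math. Soc.}, vol. 95, pp. 147--151, 1985.
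\bibitem{SSA} A. Sharififar, P. Sadeghi, and N. Aboutorab, ``Generalization of the Fano and non-Fano index coding instances,'' arXiv:2407.12215, 2024.
\bibitem{RD} B. K. Rai and B. K. Dey, ``On network coding for sum-networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 1, 2012.
\bibitem{DR} N. Das and B. K. Rai, ``On the dependence of linear coding rates on the characteristic of the finite field,'' arXiv:1709.05970, 2017.
\bibitem{DFZ15} R. Dougherty, E. Freiling, and K. Zeger, ``Characteristic-dependent linear rank inequalities with applications to network coding,'' arXiv:1401.2507, 2014.
\bibitem{PS} V. Pe\~na and H. Sarria, ``Characteristic-dependent linear rank inequalities via complementary vector spaces,'' arXiv:1903.11587, 2019.
\bibitem{CZ} J. Connelly and K. Zeger, ``Capacity and achievable rate regions for linear network coding over ring alphabets,'' arXiv:1706.01152, 2017.
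\bibitem{KPY} L. K\"uhne, R. Pendavingh, and G. Yashfe, ``Von Staudt constructions for skew-linear and multilinear matroids,'' \emph{Combinatorial Theory}, vol. 3, no. 1, 2023.
\bibitem{CLW} Y. Chen, A. Li, and S. Wang, ``Skew characteristic sets of matroids,'' arXiv:2612.26370, 2026.
\bibitem{Univ} ``Universal linear images of entropy and rank cones,'' arXiv:2612.24922, 2026.
\bibitem{DRS} B. Durand, A. Romashchenko, and A. Shen, ``Effective closed subshifts in 1D can be implemented in 2D,'' in \emph{Fields of Logic and Computation}, Springer, 2010; arXiv:1003.3103.
\bibitem{AS} N. Aubrun and M. Sablik, ``Simulation of effective subshifts by two-dimensional subshifts of finite type,'' \emph{Acta Appl. Math.}, vol. 126, 2013.
\bibitem{Kari} J. Kari, ``A small aperiodic set of Wang tiles,'' \emph{Discrete Math.}, vol. 160, 1996.
\bibitem{Bau} G. Baumslag, ``A finitely presented metabelian group with a free abelian derived group of infinite rank,'' \emph{Proc. Amer. Math. Soc.}, vol. 35, 1972.
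\bibitem{Yas} G. Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.
\bibitem{vN} J. von Neumann, \emph{Continuous Geometry}. Princeton University Press, 1960.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 6, 1997.
\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol. 2, no. 2, 2002.
\bibitem{BBFP} M. Bamiloshin, A. Ben-Efraim, O. Farr\`as, and C. Padr\'o, ``Common information, matroid representability, and secret sharing schemes,'' \emph{Des. Codes Cryptogr.}, vol. 89, 2021.
\bibitem{MCJ} H. Maleki, V. R. Cadambe, and S. A. Jafar, ``Index coding---an interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 9, 2014.
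\bibitem{KY} L. K\"uhne and G. Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465, 2022.
\end{thebibliography}

\end{document}
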